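\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}
\begin{document}

\title{Slotted ALOHA with Many Small Users Over Channels with Arbitrary Memory: Stability Bounds and Transmission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether channel memory can enlarge the stability region of buffered slotted ALOHA on a collision channel with many small users. The users are independent, and their good/bad channels and arrivals are arbitrary stationary, jointly ergodic processes. A user may adapt its transmission probability to its own channel history and raise it with its own queue length up to a finite level, but makes no other use of feedback. Let every user's load be at most $\varepsilon$. If the attempt rates at saturation sum to at most one, we prove that every stable rate vector lies within a factor $1+O(\varepsilon^{1/5})$ of the saturation throughput region, uniformly in the number of users and in the memory. This determines the stability region asymptotically whenever the good-state probabilities sum to at most one. Without the condition on the attempt rates, the factor is at most $1.035+O(\varepsilon^{1/5})$. The proof uses correlation inequalities in place of mean-field analysis. Memory does change the best strategy: transmitting in every good slot when backlogged is not throughput optimal over slow Gilbert-Elliott channels. For any number of users, a transmission probability that grows linearly and slowly enough with the queue stabilizes every interior point of the saturation region if and only if the good-state probabilities sum to at most one.
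\end{abstract}

\section{Introduction}
Slotted ALOHA, which goes back to Abramson [1], is easy to analyze when all users are saturated. With buffers the queues interact, and a long-standing question is whether the stable arrival rates are still described by the saturation throughputs. Tsybakov and Mikhailov [2] and Rao and Ephremides [3] settled the case of two users. For more users, Szpankowski [4] gave an implicit criterion, and W. Luo and Ephremides [5] obtained bounds by ranking the queues. Anantharam [6] answered the question positively for a special correlated arrival process, and J. Luo and Ephremides [7] did so under a monotonicity conjecture. Bordenave, McDonald and Proutiere [8] answered it in the limit of many users by mean-field analysis. Their theorem concerns finitely many classes of users whose attempts, while backlogged, are independent from slot to slot with probabilities of order $1/N$. It is stated for probabilities that sum to at most one, and they discuss how to remove that condition.

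Qin and Berry [9] and Adireddy and Tong [10] let users adapt their attempts to local channel state. Fanous and Ephremides [11], whose work is our starting point, studied two buffered users over Gilbert-Elliott channels. They gave a region that depends only on the stationary probabilities of the channels. They also concluded that users should transmit at every good opportunity if the good-state probabilities sum to at most one. Jeon and Ephremides [12] added channel estimation errors, and Shmuel, Cohen and Gurewitz [13] derived capacity scaling laws for many users over Gilbert-Elliott channels.

Is the stability region really insensitive to channel memory, and does this hold beyond two users? The difficulty is that memory keeps the interaction strong in a large network. Suppose each of $N$ users is good a fraction $1/N$ of the time, in geometric bursts of mean length $L$, and transmits whenever it can. Two users that collide then collide again in the next slot with probability $(1-1/L)^2$, however large $N$ is. The mean-field argument of [8] does not cover this situation. Moreover, a queue records past collisions, so it carries information about the other users' channels that a clever control might exploit.

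Our main result (Theorem 1) shows that, for many small independent users whose controls are monotone in their own queues, this information is worth almost nothing. If the saturated attempt rates sum to at most one, the gain over the saturation region vanishes. For all other attempt rates it is asymptotically at most $3.5\%$. No Markov property, mixing rate or division into classes is assumed. To our knowledge, no earlier many-user converse of this kind allows memory in the channels. We also show that the strategy recommended in [11] fails under slow fading, and we give a replacement that works for any number of users under the same condition on the good-state probabilities.

Section II describes the model. Section III introduces the dominant systems and states the main theorem, and Section IV gives the two inequalities behind it. Section V studies transmission strategies, and Section VI concludes. The proofs are in the appendices.

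\section{System Model}
There are $N$ users with infinite buffers and one receiver. In slot $t\in\mathbb{Z}$, user $i$ receives $A_i(t)$ packets, with mean $\lambda_i\in(0,\infty)$. Its channel state $C_i(t)$ is $1$ (good) with probability $\pi_i\in(0,1)$ and $0$ (bad) otherwise. Simultaneous transmissions all fail, and so does a transmission in the bad state. A lone transmission in the good state succeeds if $F_i(t)=1$. The $F_i(t)$ are Bernoulli variables of mean $f_i>0$, independent of each other and of all other inputs.

A \emph{control} for user $i$ is a threshold process $\Theta_i(t)\in\{0,\dots,K-1\}\cup\{\infty\}$, where $K$ is any finite number. The user transmits if and only if its queue length satisfies $Q_i(t)>\Theta_i(t)$. We take $\Theta_i(t)=\infty$ in the bad state. This loses nothing, since by the comparison in Appendix A, deleting bad-state transmissions lengthens no queue. If $T_t$ is the set of transmitters in slot $t$, then
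\begin{equation}
Q_i(t+1)=Q_i(t)-F_i(t)\ind[T_t=\{i\}]+A_i(t).\label{dyn}
\end{equation}

We call $\omega_i=(A_i,C_i,\Theta_i,F_i)$ the \emph{input} of user $i$. We assume that $\omega_1,\dots,\omega_N$ are independent, stationary and jointly ergodic. Independent irreducible aperiodic finite Markov chains are an example. Within one user, arrivals, channel and thresholds may depend on each other in any way. The transmission probability may therefore depend on the whole history of the user's channel, and may be any nondecreasing, eventually constant function of its queue length. The controls of [11] have $K=1$. Backoff after a collision is not included.

The system is \emph{stable} if, for every initial state, the laws of $Q(t)$, $t\ge0$, are tight. In an irreducible Markov model this follows from positive recurrence. We write
\[
s_i=\lambda_i/f_i,\qquad \Lambda=\sum_i s_i,\qquad p_i=\Pr[\Theta_i(0)<\infty].
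\]
We call $s_i$ the \emph{load} of user $i$. The number $p_i\le\pi_i$ is its attempt rate at saturation. Vector inequalities, strict or not, hold in every coordinate. The \emph{saturation region} is
\begin{gather*}
\mathcal{R}(\pi)=\{s\ge0:\ s\le\sigma(a)\text{ for some }0\le a\le\pi\},\\
\sigma_i(a)=a_i\prod_{j\ne i}(1-a_j).
\end{gather*}
For $N=2$ this is the region of [11, Lemma 1], up to its boundary and the scaling by $f_i$.

\section{Stability Region with Arbitrary Memory}
The inner bound is standard. Suppose $s<\sigma(a)$ with $a\le\pi$, and let user $i$ transmit with probability $a_i/\pi_i$ in the good state. If empty users send dummy packets, queue $i$ has a stationary ergodic service process of rate $f_i\sigma_i(a)>\lambda_i$. By Loynes' theorem [14] this dominant system is stable, and hence so is the original one, whatever the memory.

For the converse we need a family of auxiliary systems. For disjoint sets of users $U$ and $W$, the system $(U,W)$ is defined as follows. Users in $U$ are \emph{ordinary} and obey \eqref{dyn}. Users in $W$ are \emph{saturated} and transmit whenever $\Theta_i(t)<\infty$. All other users are \emph{absent}. We start the system empty at time $-n$ and let $n\to\infty$.

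\smallskip
\noindent\textit{Lemma 1:} For every realization of the inputs, the queue lengths and the set of transmitters in slot $0$ increase with $n$. Denote their limits by $Q_i^*\le\infty$ and $T(U,W)$, and put $T(U)=T(U,\emptyset)$.

(a) Changing a user from absent to ordinary, or from ordinary to saturated, can only enlarge $T(U,W)$ and the other queues.

(b) For $i\in U$, either $Q_i^*=\infty$ a.s., or $Q_i^*<\infty$ a.s. and $\Pr[T(U,W)=\{i\}]=s_i$.

(c) If $(U,W)$ is started empty at time $0$, the long-run success rate of user $j$ is a.s. $f_j\Pr[T(U,W)=\{j\}]$.

(d) If the original system is stable, then
\begin{equation}
\Pr[T(U)=\{i\}]=s_i\quad\text{for all $U$ and all }i\in U.\label{cons}
\end{equation}
\textit{Proof:} See Appendix A.
\smallskip

In a stable system, \eqref{cons} gives $\Lambda\le1$. Let $z(U)=\Pr[T(U)=\emptyset]$. For $i\notin U$, the event $T(U\cup\{i\})=\{i\}$ requires the two independent events $\Theta_i(0)<\infty$ and $T(U)=\emptyset$. Hence
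\begin{equation}
s_i\le p_i\,z(U)\qquad(i\notin U).\label{idle}
\end{equation}
The task is thus to bound the idle probability from above. The next lemma, in the spirit of the orderings in [4], [5], shows that the total attempt rate is bounded once a small load is discarded.

\smallskip
\noindent\textit{Lemma 2:} In a stable system the users can be numbered so that, for every $k$,
\[
s_1+\dots+s_k\le\prod_{j>k}(1-p_j).
\]
\textit{Proof:} See Appendix A.

\smallskip
\noindent\textit{Theorem 1:} There is an absolute constant $C_0$ such that every stable system with $\max_i s_i\le\varepsilon$ satisfies the following.

\noindent-\underline{If $\sum_i p_i\le1$:}
\[
s\in(1+C_0\varepsilon^{1/5})\,\mathcal{R}(p),\qquad \Lambda\le e^{-1}+C_0\varepsilon^{1/5}.
\]
-\underline{For arbitrary $p$:}
\[
s\in(1.035+C_0\varepsilon^{1/5})\,\mathcal{R}(p),\quad \Lambda\le0.381+C_0\varepsilon^{1/5}.
\]
\textit{Proof:} See Appendix D.
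\smallskip

Since $s\le p\le\pi$, the first case covers every control when $\sum_i\pi_i\le1$. This is the $N$-user form of the bad-channel condition of [11].

\smallskip
\noindent\textit{Corollary 1:} Let $\sum_i\pi_i\le1$ and $\max_i\pi_i\le\varepsilon$. For all channel and arrival processes of Section II, some control is stable if $s$ is in the interior of $\mathcal{R}(\pi)$. No control is stable if $s\notin(1+C_0\varepsilon^{1/5})\mathcal{R}(\pi)$.
\smallskip

The constant does not depend on the processes, so the memory may grow with $N$ at any speed.

\section{From Queues to Monotone Set Maps}
Call user $i$ a \emph{candidate} if $\Theta_i(0)<\infty$. Users are candidates independently of each other. Which candidates actually transmit depends on their past collisions, including those with other candidates. We do not compute this dependence. We use only the fact that it is nearly monotone.

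A \emph{monotone selection} on a finite set $V$ is a map $\tau:2^V\to2^V$ such that $\tau(S)\subseteq S$, and $\tau(S)\subseteq\tau(S')$ whenever $S\subseteq S'$. Put $\varphi(d)=d-\arsinh d$ for $d\ge0$, and $\varphi(d)=0$ for $d<0$.

\smallskip
\noindent\textit{Lemma 3:} Let $\mu$ be the law of a random subset of $V$ that contains each $i$ independently with probability $p_i\le\eta\le1/2$. For a monotone selection $\tau$, let $b=\mu(\tau=\emptyset)$ and $x=\mu(|\tau|=1)$. Let $h$ be the sum of $p_i$ over all $i$ with $\tau(\{i\})=\{i\}$. Then, for all $c\in[0,1]$,
\[
x+(1-c)b\le e^{-c+\varphi(c-h)}+3\eta.
\]
If $\sum_{i\in V}p_i\le1$, this holds with $\varphi$ replaced by $0$.

\noindent\textit{Proof:} See Appendix B.
\smallskip

Without $\varphi$ and the error term, these bounds are tangent lines to the classical ALOHA curve $(b,x)=(e^{-G},Ge^{-G})$. We prove the sharp case by counting pairs. The general case uses Gladkov's strengthening of the Harris inequality [15].

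The true system is not a monotone selection. Making a user a candidate changes its whole past, and may erase collisions that it had caused. We overcome this by deleting a small random fraction of the users. For a suitable deletion probability, the total influence of single users on slot $0$ is bounded. By \eqref{cons}, the deletion costs only the load of the deleted users.

\smallskip
\noindent\textit{Lemma 4:} In a stable system, let $V$ be a set of users with $p_i\le\eta\le1/2$. Put
\[
\Lambda_V=\sum_{i\in V}s_i,\quad P=\sum_{i\in V}p_i,\quad Z=\prod_{i\in V}(1-p_i)^{-1}.
\]
Then, for all $c\in[0,1]$ and $\delta\in(0,1)$,
\begin{multline*}
\Lambda_V+(1-c)z(V)\le e^{-c+\varphi(c-\Lambda_V)}\\
+2\delta+\sqrt{\eta}+3\eta+\eta ZP/\delta.
\end{multline*}
If $P\le1$, this holds with $\varphi$ replaced by $0$.

\noindent\textit{Proof:} See Appendix C.

\section{Effect of Memory on the Transmission Strategy}
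In this section $N$ is arbitrary and the loads need not be small. The \emph{greedy} control transmits whenever the queue is nonempty and the channel is good.

\smallskip
\noindent\textit{Theorem 2:} Let the channels be Gilbert-Elliott, and let channel $i$ leave the good state with probability $\beta_i$ per slot. Let the arrivals be i.i.d. Bernoulli and independent of the channels. If the greedy control is stable, then for every $i$,
\[
s_i\le\sigma_i(\pi)+\sum_{j\ne i}\frac{\pi_i\pi_j(\beta_i+\beta_j)}{\lambda_i\lambda_j}.
\]
\textit{Proof:} See Appendix E.
\smallskip

As the fading slows down with $\pi$ fixed, the greedy control therefore loses every positive load vector outside the box $s\le\sigma(\pi)$. For example, take two users with $\pi_i=1/2$, $f_i=1$ and $\beta_i=0.005$. The rates $(0.35,0.1)$ are interior to $\mathcal{R}(\pi)$, but the theorem would require $0.35\le0.322$. So the optimality of the greedy control stated in [11], which is valid for memoryless channels, does not extend to all Gilbert-Elliott channels. Equation (2) of [11] treats one user's queue as independent of the other user's current channel state, and memory breaks that independence.

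The remedy is to slow down the reaction to the queue. Under the \emph{proportional} control, a user in the good state transmits with probability $\min(Q_i/K,1)$. Queue-based access probabilities are a familiar tool; see, for example, [16].

\smallskip
\noindent\textit{Theorem 3:} Consider the proportional control with any channel and arrival processes of Section II.

\noindent-\underline{If $\sum_i\pi_i\le1$:} whenever $s$ is in the interior of $\mathcal{R}(\pi)$, the system is stable for all sufficiently large $K$.

\noindent-\underline{If $\sum_i\pi_i>1$:} there is an $s$ in the interior of $\mathcal{R}(\pi)$ at which the system is unstable for every $K$.

\noindent\textit{Proof:} See Appendix E.
\smallskip

The required $K$ depends on the rates and on the processes, but every larger value also works, and the users exchange no messages. In this sense the phase transition found in [11] persists for every $N$ and every memory.

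\section{Conclusion}
For many small independent users on a collision channel, with controls monotone in their own queues, the saturation region describes stability almost completely under arbitrary memory. It is asymptotically exact when the saturated attempt rates sum to at most one, and asymptotically within $3.5\%$ otherwise. Memory has a much larger effect on which strategy attains the region.

We have not removed the $3.5\%$. By our reduction, it would suffice to prove Lemma 3 with $\varphi=0$ for arbitrary $\sum_i p_i$. Multipacket reception and delay are not treated here.

\appendices
\section{Proof of Lemmas 1 and 2}
\textit{Lemma 1.} Compare two systems with the same inputs. Suppose each user's status in the second is at least its status in the first, in the order absent, ordinary, saturated. Suppose also that $Q_i(t)\le Q_i'(t)$ for the users that are ordinary in both. Then $T_t\subseteq T_t'$. If $Q_i(t)<Q_i'(t)$, then $Q_i(t+1)\le Q_i'(t+1)$, because at most one packet leaves. If $Q_i(t)=Q_i'(t)$ and $i$ succeeds in the second system, then $i\in T_t\subseteq T_t'=\{i\}$, so $i$ also succeeds in the first. The order is therefore preserved for all time. This proves monotonicity in $n$ and (a).

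The transmitter sets are eventually constant in $n$, so the limit process is a stationary ergodic solution of \eqref{dyn}. The event $Q_i^*=\infty$ is shift invariant and has probability $0$ or $1$. If $Q_i^*$ is finite, stationarity gives $Q_i^*(t)/t\to0$ in probability. Summing \eqref{dyn} and using the ergodic theorem yields $\lambda_i=f_i\Pr[T(U,W)=\{i\}]$, since $F_i(0)$ is independent of $T(U,W)$. This is (b).

For (c), let $t\ge n$. The transmitter set at time $t$ contains that of the system started empty at $t-n$, and is contained in that of the limit process. These two bounds are jointly stationary and ergodic in $t$. The fraction of slots in which they differ tends to $0$ as $n\to\infty$, and (c) follows from the ergodic theorem.

For (d), stability from the empty state makes all $Q_i^*$ finite when all users are ordinary. By (a) they are finite in $(U,\emptyset)$, and (b) applies. \hfill$\blacksquare$

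\smallskip
\textit{Lemma 2.} Call $U$ \emph{served} if $\Pr[T(U,U^c)=\{i\}]\ge s_i$ for all $i\in U$. The empty set is served. We show that a served set $U$ with $U^c\ne\emptyset$ can be enlarged by one user.

First, some $j\notin U$ has $\Pr[T(U,U^c)=\{j\}]\ge s_j$. Suppose not, and start $(U,U^c)$ empty at time $0$. For $j\notin U$, let $Y_j(t)$ be the number of its arrivals minus the number of its successes before time $t$. By Lemma 1(c), $Y_j(t)\to\infty$ a.s. So for some $m$, with probability at least $1/2$, we have $m+Y_j(t)\ge K$ for all $t$ and all $j\notin U$. Start the original system with $m$ packets at each user outside $U$ and none elsewhere. On this event it evolves exactly as $(U,U^c)$, with $Q_j(t)=m+Y_j(t)\to\infty$. This contradicts stability.

Next, $U'=U\cup\{j\}$ is served. Let $i\in U'$ and consider the system $(U',U'^c)$. If $Q_i^*$ is finite, Lemma 1(b) gives the required inequality. Otherwise $i$ transmits whenever $\Theta_i(0)<\infty$. Then, by Lemma 1(a), $T(U,U^c)=\{i\}$ implies $T(U',U'^c)=\{i\}$, and the former event has probability at least $s_i$.

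Number the users in the order in which they are added, and let $U=\{1,\dots,k\}$. The events $T(U,U^c)=\{i\}$, $i\le k$, are disjoint, and each requires $\Theta_j(0)=\infty$ for all $j>k$. Summing their probabilities proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma 3}
Let $\theta_i=p_i/(1-p_i)\le2\eta$ and $H=\{i:\tau(\{i\})=\{i\}\}$. Let $\mu'$ be the product measure on subsets of $V\setminus H$. Denote by $b'$, $x'$ and $w'$ the $\mu'$-probabilities that $|\tau|$ is $0$, $1$ and at least $2$. Note that $b'>0$.

We always have $S\cap H\subseteq\tau(S)$. Also, $\tau(S)=\{i\}$ implies $\tau(S\setminus\{i\})=\emptyset$. With $\Pi=\prod_{i\in H}(1-p_i)\le e^{-h}$, it follows that
\[
b=\Pi b',\qquad x\le\Pi\Big(x'+b'\sum_{i\in H}\theta_i\Big).
\]
Now $\sum_{i\in H}\theta_i\le h(1+2\eta)$ and $2he^{-h}\le1$. With $d=c-h$ we get
\begin{equation}
x+(1-c)b\le e^{-h}\big(x'+(1-d)b'\big)+\eta.\label{red}
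\end{equation}
If $d\le0$, then $x'+(1-d)b'\le1-d\le e^{-d}$, and both claims follow. Assume $d>0$ from now on. All sets below are subsets of $V\setminus H$.

\smallskip
\noindent-\underline{General case:}
We use the following result [15, Theorem 2.1]. Suppose a finite Boolean cube with a product probability measure $\nu$ is partitioned into $\mathcal{A},\mathcal{C}_1,\dots,\mathcal{C}_k,\mathcal{B}$, and every $\mathcal{A}\cup\mathcal{C}_i$ is closed upwards. Then
\[
\nu(\mathcal{A})\nu(\mathcal{B})\ge\sum_{i<j}\nu(\mathcal{C}_i)\nu(\mathcal{C}_j).
\]
Take $\mathcal{A}=\{|\tau|\ge2\}$, $\mathcal{C}_i=\{\tau=\{i\}\}$ and $\mathcal{B}=\{\tau=\emptyset\}$. Since $\mu'(\mathcal{C}_i)\le\eta$, we get $w'b'\ge y^2/2$, where $y=(x'-\eta)^+$. With $g=y/b'$,
\[
1\ge b'+y+w'\ge b'(1+g+g^2/2).
\]
The number $m=d+\sqrt{1+d^2}=e^{\arsinh d}$ satisfies $m^2-2md=1$. Therefore
\[
1+g+g^2/2-m(1+g-d)=(1+g-m)^2/2\ge0.
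\]
Hence $x'+(1-d)b'\le b'(1+g-d)+\eta\le1/m+\eta$. Substituting in \eqref{red} proves the claim.

\smallskip
\noindent-\underline{If $\sum_ip_i\le1$:}
For $S\in\mathcal{B}$, define
\[
J(S)=\{i\notin S:\tau(S\cup\{i\})=\{i\}\},\quad G(S)=\sum_{i\in J(S)}\theta_i.
\]
Every set with $|\tau|=1$ is uniquely of the form $S\cup\{i\}$ with $S\in\mathcal{B}$ and $i\in J(S)$. So $x'=\sum_{S\in\mathcal{B}}\mu'(S)G(S)$. Because $H$ has been removed, $J(\emptyset)=\emptyset$.

For distinct $i,j\in J(S)$, the set $Y=S\cup\{i,j\}$ belongs to $\mathcal{A}$ and has measure $\mu'(S)\theta_i\theta_j$. We count the ways in which a given $Y$ arises. Since $\tau(Y\setminus\{i\})=\{j\}$, each member of the pair determines the other. Different pairs are therefore disjoint. As $|Y|\ge3$, there are at most $\lfloor|Y|/2\rfloor\le|Y|-2=|S|$ of them.

Put $G_+(S)=(G(S)-2\eta)^+$. The sum of $\theta_i\theta_j$ over the pairs in $J(S)$ is at least $G_+(S)^2/2$. Thus
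\begin{equation}
w'\ge\sum_{S\in\mathcal{B},\,S\ne\emptyset}\mu'(S)\frac{G_+(S)^2}{2|S|}.\label{pairs}
\end{equation}
Now let $y=\sum_{S\in\mathcal{B}}\mu'(S)G_+(S)$, so that $x'-2\eta\le y\le x'$. Sets outside $\mathcal{B}$ have at least two elements, and the mean size of a set is at most one. Hence
\[
\sum_{S\in\mathcal{B}}\mu'(S)|S|\le1-2(1-b')\le b'-y.
\]
By \eqref{pairs} and the Cauchy-Schwarz inequality, $y^2\le2w'(b'-y)$. So $g=y/b'$ is less than $1$, and
\[
w'\ge\frac{b'g^2}{2(1-g)}\ge b'(e^g-1-g).
\]
It follows that $1\ge b'+y+w'\ge b'e^g$. Finally,
\begin{align*}
x'+(1-d)b'&\le b'(1+g-d)+2\eta\\
&\le b'e^{g-d}+2\eta\le e^{-d}+2\eta,
\end{align*}
and \eqref{red} completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma 4}
\textit{Step 1: deleting users.} Let $R$ contain each user of $V$ with probability $u$, independently of each other and of the inputs. The polynomial $m(u)=\E|T(R)|$ lies in $[0,P]$ for $u\in[0,1]$, because only candidates transmit. Its derivative is given by the Margulis-Russo formula
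\[
m'(u)=\sum_{j\in V}\E\big[|T(R\cup\{j\})|-|T(R\setminus\{j\})|\big].
\]
By the mean value theorem, we can fix $u\in(1-\delta,1)$ with $m'(u)\le P/\delta$. The two sets in each term are nested by Lemma 1(a), so
\begin{equation}
\sum_{j\in V}\Pr\big[T(R)\ne T(R\setminus\{j\})\big]\le P/\delta.\label{inf}
\end{equation}

\textit{Step 2: revealing the candidates last.} For each $i\in V$, draw two complete inputs, independently of each other and of everything else. The input $\omega_i^1$ has the law of $\omega_i$ given $\Theta_i(0)<\infty$, and $\omega_i^0$ has its law given $\Theta_i(0)=\infty$. For $S\subseteq V$, let $\omega^S$ use $\omega_i^1$ for $i\in S$ and $\omega_i^0$ otherwise. If $S$ is drawn independently from the product measure $\mu$ with parameters $p_i$, then $\omega^S$ has the original law.

Write $T(U;\omega)$ for the set $T(U)$ computed from the inputs $\omega$. Define $\tau_0(S)=T(R;\omega^S)$, which is a subset of $S$. By \eqref{cons} and Lemma 1(a),
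\begin{equation}
\E\,\mu(|\tau_0|=1)=u\Lambda_V,\qquad\E\,\mu(\tau_0=\emptyset)\ge z(V),\label{means}
\end{equation}
where $\E$ averages over $R$, $\omega^0$ and $\omega^1$.

\textit{Step 3: making the map monotone.} For $j\notin S$, call $(S,j)$ a \emph{defect} if $\tau_0(S)\not\subseteq\tau_0(S\cup\{j\})$. The inputs $\omega^S$ and $\omega^{S\cup\{j\}}$ differ only at user $j$, so
\[
T(R\setminus\{j\};\omega^S)=T(R\setminus\{j\};\omega^{S\cup\{j\}})\subseteq\tau_0(S\cup\{j\}).
\]
A defect therefore implies $T(R;\omega^S)\ne T(R\setminus\{j\};\omega^S)$.

Call a set $Y$ \emph{spoiled} if it contains $S\cup\{j\}$ for some defect $(S,j)$. The sets containing $S\cup\{j\}$ have total measure $p_j\prod_{i\in S}p_i\le\eta Z\mu(S)$. A union bound and \eqref{inf} give
\begin{equation}
\E\,\mu(\text{spoiled})\le\eta Z\,\E\sum_{\text{defects }(S,j)}\mu(S)\le\frac{\eta ZP}{\delta}.\label{spoil}
\end{equation}
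Put $\tau(Y)=Y$ if $Y$ is spoiled, and $\tau(Y)=\tau_0(Y)$ otherwise. To see that $\tau$ is a monotone selection, let $Y\subseteq Y'$. If $Y'$ is spoiled, then $\tau(Y)\subseteq Y\subseteq\tau(Y')$. If it is not, then neither is $Y$, and no step of a chain from $Y$ to $Y'$ is a defect. So again $\tau(Y)\subseteq\tau(Y')$.

\textit{Step 4: users that transmit even when alone.} Let $I_i$ be the indicator that $i\in R$ and $T(\{i\};\omega_i^1)=\{i\}$. The $I_i$ are independent, and \eqref{cons} with $U=\{i\}$ gives $\E I_i=us_i/p_i$. If $I_i=1$, then $\tau(\{i\})=\{i\}$ by Lemma 1(a). So the number $h$ of Lemma 3 is at least $\sum_ip_iI_i$. This sum has mean $u\Lambda_V$ and variance at most $\eta\Lambda_V\le\eta$. Hence
\begin{equation}
\E(\Lambda_V-h)^+\le\delta+\sqrt{\eta}.\label{solo}
\end{equation}

\textit{Step 5: averaging.} On $h\ge0$, the function $\psi(h)=e^{-c+\varphi(c-h)}$ is nonincreasing and $1$-Lipschitz, because $\psi\le1$ and $0\le\varphi'\le1$. Apply Lemma 3 to $\tau$ and take expectations. The maps $\tau$ and $\tau_0$ agree outside the spoiled sets, so \eqref{means}, \eqref{spoil} and \eqref{solo} give
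\[
u\Lambda_V+(1-c)z(V)\le\psi(\Lambda_V)+\delta+\sqrt{\eta}+3\eta+\frac{\eta ZP}{\delta}.
\]
Since $u\Lambda_V\ge\Lambda_V-\delta$, the lemma follows. If $P\le1$, use the second case of Lemma 3 instead. \hfill$\blacksquare$

\section{Proof of Theorem 1}
All implied constants are absolute. We have $s\le p$ and $\Lambda\le1$, so $s\le4\sigma(s/2)$ and $s\in4\mathcal{R}(p)$. After enlarging $C_0$, we may therefore assume that $\varepsilon$ is smaller than a suitable absolute constant. Put
\[
\delta=\varepsilon^{1/4},\quad\eta=\varepsilon^{3/4},\quad\ell=\ln(1/\delta),\quad M=\max_i s_i/p_i.
\]
Number the users as in Lemma 2. Let $k$ be the first index with $s_1+\dots+s_k\ge\delta$, or $k=N$ if there is none. Then $\prod_{j>k}(1-p_j)\ge\delta$, and so $\sum_{j>k}p_j\le\ell$.

Form $V$ by removing users $1,\dots,k$, one user attaining $M$, and all remaining users with $p_j>\eta$. There are at most $\ell/\eta$ users of the last kind. Thus
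\[
\Lambda-\Lambda_V\le\delta+2\varepsilon+\varepsilon\ell/\eta=O(\delta\ell).
\]
In Lemma 4 we have $Z\le1/\delta$ and $P\le\ell$, so $\eta ZP/\delta\le\delta\ell$. By \eqref{idle}, $z(V)\ge M$. Lemma 4, the Lipschitz property of $\psi$ and the estimate $\delta\ell=O(\varepsilon^{1/5})$ now give
\begin{equation}
\Lambda+(1-c)M\le e^{-c+\varphi(c-\Lambda)}+O(\varepsilon^{1/5})\label{key}
\end{equation}
for all $c\in[0,1]$. If $\sum_ip_i\le1$, we may replace $\varphi$ by $0$.

To convert this into a bound on $s$, define
\[
y=\max(\Lambda,M,e^{-1}),\quad c=\Lambda/y,\quad\kappa=ye^c,\quad a=s/y.
\]
Then $a\le p$, $\sum_ia_i=c\le1$ and $a_i\le e\varepsilon$. Consequently $\prod_j(1-a_j)\ge e^{-c}(1-O(\varepsilon))$, and
\[
s\le\kappa(1+O(\varepsilon))\,\sigma(a),\qquad\Lambda=\kappa ce^{-c}\le\kappa/e.
\]
It remains to bound $\kappa$. If $y=e^{-1}$, then $\kappa\le1$. Otherwise $y$ equals $\Lambda$ or $M$, and in both cases $\Lambda+(1-c)M=y$. Then \eqref{key} gives
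\[
\kappa\le e^{\varphi(c-\Lambda)}+O(\varepsilon^{1/5}).
\]
With $\varphi=0$, this proves the first case. In the second case we may assume $\kappa\ge1.035$. Then
\[
c-\Lambda=c(1-\kappa e^{-c})\le1-1.035/e<0.62.
\]
Since $\varphi(0.62)<0.0342<\ln1.035$, we obtain $\kappa\le1.035+O(\varepsilon^{1/5})$. Finally, $1.035/e<0.381$. \hfill$\blacksquare$

\section{Proof of Theorems 2 and 3}
\textit{Theorem 2.} By \eqref{cons}, $s_i$ is the stationary probability that only user $i$ transmits in slot $0$. On this event channel $i$ is good. The probability that it is the only good channel is $\sigma_i(\pi)$.

Now condition on channels $i$ and $j$ both being good in slot $0$, which has probability $\pi_i\pi_j$. Let $L\ge0$ be the largest number such that both are good in slots $-L,\dots,0$. Two-state chains are reversible, so $\Pr[L=n]\le\beta_i+\beta_j$ for every $n$. If both users receive a packet in the same slot among $-L,\dots,-1$, they collide in every later slot up to and including $0$. The conditional probability that $i$ transmits alone is therefore at most
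\[
\sum_{n\ge0}(\beta_i+\beta_j)(1-\lambda_i\lambda_j)^n=\frac{\beta_i+\beta_j}{\lambda_i\lambda_j}.
\]
Summing over $j\ne i$ proves the theorem. \hfill$\blacksquare$

\smallskip
\textit{Theorem 3.} Let $\xi_i(t)$ be independent uniform variables on $(0,1)$. User $i$ transmits when $C_i(t)=1$ and $Q_i(t)>K\xi_i(t)$. This is the control with $\Theta_i(t)=\lfloor K\xi_i(t)\rfloor$ in the good state, and it has $p=\pi$. Let $X_i(t)$ indicate a transmission. For $0\le\alpha\le\pi_i$, put $Y_i^\alpha(t)=C_i(t)\ind[\xi_i(t)<\alpha/\pi_i]$.

\smallskip
\noindent-\underline{If $\sum_i\pi_i\le1$:}
Call $\alpha$ a \emph{ceiling} for user $i$ if, for every $\gamma>0$, there is a binary process $\bar X_i$ with the following properties.
\begin{itemize}
\item It is a stationary function of $(A,C,F,\xi)$ and does not depend on $K$.
\item $\Pr[\bar X_i(0)\ne Y_i^\alpha(0)]\le\gamma$.
\item For all large $K$ and every initial state, a.s. $X_i(t)\le\bar X_i(t)$ for all large $t$.
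\end{itemize}
Clearly $\pi_i$ is a ceiling.

\emph{Claim.} Suppose $a_j$ is a ceiling for each $j\ne i$, and $\alpha\le\pi_i$ satisfies $s_i<\alpha\prod_{j\ne i}(1-a_j)$. Then $\alpha$ is a ceiling for $i$, and $Q_i$ is tight for all large $K$.

To prove this, take the $\bar X_j$ with $\gamma$ so small that
\[
D(t)=F_i(t)Y_i^\alpha(t)\prod_{j\ne i}(1-\bar X_j(t))
\]
has mean greater than $\lambda_i$. Let $L=\lceil K\alpha/\pi_i\rceil$. For large $K$ and $t$, a packet leaves queue $i$ whenever $D(t)=1$ and $Q_i(t)\ge L$. So $B(t)=(Q_i(t)-L)^+$ eventually satisfies
\[
B(t+1)\le(B(t)-D(t))^++A_i(t).
\]
By [14], the recursion with equality has a finite stationary solution $B^*$, and every solution merges with it in finite time. This solution does not depend on $K$. Thus $Q_i(t)\le L+B^*(t)$ for all large $t$, which gives tightness. Moreover, for large $K_0$ and all $K\ge K_0$, eventually
\[
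X_i(t)\le C_i(t)\ind\Big[\xi_i(t)<\frac{\alpha}{\pi_i}+\frac{1+B^*(t)}{K_0}\Big].
\]
The probability that the right side differs from $Y_i^\alpha(t)$ tends to $0$ as $K_0\to\infty$. This proves the claim.

Choose $a^\circ\le\pi$ with $s<\sigma(a^\circ)$, and define the continuous monotone map
\[
\Phi_i(a)=\min\Big(\pi_i,\ \frac{\sigma_i(a^\circ)}{\prod_{j\ne i}(1-a_j)}\Big).
\]
This is the best-response map of the ALOHA game in [17], capped at $\pi$. By the claim, $\Phi$ maps a vector of ceilings to a vector of ceilings. The iterates $\Phi^n(\pi)$ decrease to a fixed point $\bar a$, which satisfies $\sigma(\bar a)\le\sigma(a^\circ)$. Since $a^\circ$ is also a fixed point, $\bar a\ge a^\circ>0$.

Let $\Psi(a)=\sum_i\bar a_i\ln\sigma_i(a)$, so that $\Psi(\bar a)\le\Psi(a^\circ)$. Because $\sum_j\bar a_j\le1$,
\[
\frac{\partial\Psi}{\partial a_i}=\frac{\bar a_i-a_i\sum_j\bar a_j}{a_i(1-a_i)}>0\quad\text{for }0<a_i<\bar a_i.
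\]
This forces $\bar a=a^\circ$. Hence some iterate $a=\Phi^n(\pi)$ has $s<\sigma(a)$. The claim with $\alpha=a_i$ then shows that all queues are tight for large $K$.

\smallskip
\noindent-\underline{If $\sum_i\pi_i>1$:}
Define $a(r)$ by $a_i/(1-a_i)=r\pi_i/(1-\pi_i)$. At $r=1$, the derivative of $\ln\sigma_i(a(r))$ equals $1-\sum_j\pi_j<0$ for every $i$. So for $r$ slightly below $1$ we can choose $s$ with $\sigma(\pi)<s<\sigma(a(r))$. This $s$ is interior to $\mathcal{R}(\pi)$. But the first step in the proof of Lemma 2, with $U=\emptyset$, shows that stability requires $s_j\le\sigma_j(\pi)$ for some $j$. \hfill$\blacksquare$

\end{document}
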